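# On convergence of split closures in randomly perturbed mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterated split closures may never reach the optimal value of a mixed integer program. Even in pure integer programs with three variables, the number of rounds can grow linearly with the encoding length. We prove that both phenomena are rare. Consider a linear objective over a compact convex set, or a rational linear program with bounded objective value, in which $m$ variables are required to be integral. Translate the feasible region along these variables by a uniformly random vector of $[0,1]^m$; for a polyhedron this changes only the right-hand side. With probability at least $1-\delta$, the split closures then reach the exact optimal value, or prove infeasibility, within $C_m\log(1/\delta)$ rounds, where $C_m$ depends on $m$ alone. For compact convex sets under a random affine perturbation of the integer variables of size $\tau\le 1/(4m)$, we obtain the polynomial bound $O(m^8\log(1/(\tau\delta)))$. The dependence of the first bound on $\delta$ is optimal. The objective has to be fixed in advance, as there is an open set of polytopes with three integer variables and infinite split rank.

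**Keywords** Convergence · Cutting planes · Mixed integer programming · Smoothed analysis · Split rank

**Mathematics Subject Classification** 90C11 · 90C10 · 52C07

## 1 Introduction

Split cuts, which include Gomory's mixed integer cuts, are the main general-purpose cutting planes in practice, although in theory they do not suffice to solve mixed integer programs. To make this precise, let $K\subseteq\mathbb R^{m+n}$ be a closed convex set with points $z=(x,y)$, and let $K_I$ be the convex hull of its points with $x\in\mathbb Z^m$. A *split cut* is a linear inequality that holds at all points of $K$ with $ax\le\beta$ or $ax\ge\beta+1$, for some $(a,\beta)\in\mathbb Z^{m+1}$. Imposing all split cuts gives the *split closure* $\mathcal S(K)$, and $k$ such rounds give $\mathcal S^k(K)$. For a linear objective $c$ we define

$$\operatorname{rank}(K,c):=\min\{k:\ \inf\nolimits_{\mathcal S^k(K)}c=\inf\nolimits_{K_I}c\},$$

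where $\inf\emptyset=\min\emptyset=+\infty$. The *split rank* of $K$ is the least $k$ with $\mathcal S^k(K)=K_I$.

Cook, Kannan and Schrijver [8] found a polytope with $m=2$ and $n=1$ for which both numbers are infinite. Building on work of Owen and Mehrotra [15] and Jörg [13], Del Pia and Weismantel [11, Theorem 2 and Lemma 10] proved the following.

**Theorem 1** *Let $P$ be a rational polyhedron.*

(i) *The sets $\mathcal S^k(P)$ converge to $P_I$ in the Hausdorff sense.*

(ii) *An inequality defining a face of $P_I$ is valid for some $\mathcal S^k(P)$, provided that the projection of this face to the $x$-space has an integral point in its relative interior.*

They then restored finite convergence by allowing disjunctions from all integral lattice-free polyhedra. The inequalities for which splits alone suffice were characterized in [3, 9].

Part (ii) suggests that split cuts fail only because of ties among optimal solutions, but it gives no bound on the number of rounds. For 0/1 variables, $m$ rounds are enough [1]. For general integer variables, no bound in terms of $m$ is possible even when $n=0$: there are tetrahedra in $\mathbb R^3$ whose rank is linear in the encoding length $L$ [7, Lemma 19]. Bhardwaj and Narayanan [5] recently proved the upper bound $O(L^9)$ in the pure integer case.

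We show that, for most right-hand sides, the rank is nevertheless bounded in terms of $m$ alone. Consider

$$\min\{c(x,y):\ Ax+Gy\le b-At,\ x\in\mathbb Z^m\},$$

where $A,G,b,c$ are arbitrary rational data, the linear relaxation is bounded below, and $t$ is uniform in $[0,1]^m$. Our main result, Theorem 3, states that the rank is at most $C_m\log(1/\delta)$ with probability at least $1-\delta$. The constant does not depend on the size of the coefficients, the range of the variables, the number of constraints, or the number of continuous variables. The same holds for every compact convex set. Our constant $C_m$ is not polynomial in $m$. If $K$ is compact and the integer variables also undergo a small random linear change, Theorem 4 gives a bound that is polynomial in $m$ and logarithmic in the inverse size of the perturbation. Both results count rounds, not individual cuts, and concern the optimum of the perturbed problem.

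These are smoothed bounds in the sense of Spielman and Teng [18]. To our knowledge they are the first such bounds for split closures. The earlier probabilistic studies [4, 10] compare single cuts or single closures in two-row models. As in the smoothed analysis of integer programs in [17], we exploit a gap between the best solution and its competitors. A translation does not create such a gap in every direction, however. Ties may persist, and near ties may occur at several unrelated scales. We therefore isolate the optimum along a flag of lattice subspaces.

In Sect. 2 we show that such a flag bounds the rank. In Sect. 3 we show that flags exist with high probability, derive the two theorems, and give two examples that delimit them. Two technical proofs are postponed to Sect. 4.

For a nonempty compact convex set $U$ and $\eta>0$, we write $U^\eta:=U+\eta(U-U)$. A point $z$ is *$\eta$-deep* in $U$ if $z+\eta(U-U)\subseteq U$. A function is *admissible* if it is real-valued and convex and has bounded sublevel sets. Its epigraph is $\operatorname{epi}f:=\{(x,y):y\ge f(x)\}$, with $y$ a continuous variable. A statement holds with probability at least $p$ if it holds on a measurable event of that probability. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

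## 2 Convergence along a flag

It is convenient to keep the convex set fixed and to move the lattice. Let $\Lambda=t+T\mathbb Z^m$ with $T$ invertible, and call its elements *lattice points*. An affine function $s$ of $x$ is *integral* if $s(\Lambda)\subseteq\mathbb Z$. Split closures are now formed with the disjunctions "$s\le0$ or $s\ge1$", for $s$ integral.

**Observation 1** *Let $K,K'$ be closed convex sets, each in a space with its own lattice. Let $\varphi$ be an affine map with $\varphi(K)\subseteq K'$ such that $s\circ\varphi$ is integral whenever $s$ is. Then $\varphi(\mathcal S^k(K))\subseteq\mathcal S^k(K')$ for all $k$.*

*Proof* Composing a split cut for $K'$ with $\varphi$ gives a split cut for $K$. Now use induction on $k$. □

As in the proof of Theorem 1(ii), we first approximate an inequality and then remove the error with one more round. The approximation is supplied by the next lemma. Its proof, in Sect. 4, adapts the barrier argument of Bhardwaj and Narayanan [5].

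**Lemma 2** *Let $K\subseteq\mathbb R^{m+n}$ be closed and convex, and let $g$ be affine with $g\le1$ on $K$. Let $Z$ be a compact convex set containing $x$ for every $(x,y)\in K$ with $g(x,y)>0$. If $0<\eta\le1$ and $Z^\eta\cap\Lambda=\emptyset$, then*
$$g\le(2/\eta)\exp(-k/(Cm^3))\quad\text{on }\mathcal S^k(K),$$
*where $C$ is an absolute constant.*

The second step combines rounding with the classical tightening of a big-$M$ coefficient. It replaces a small error $\gamma$ by an error $\gamma'$ that may be arbitrarily smaller, or zero.

**Lemma 3** *Assume $0\in\Lambda$. Let $N$ be a seminorm on $\mathbb R^m$ and $R>0$. Suppose that for every linear function $a$ vanishing on the kernel of $N$ there is an integral linear function $s$ with $|a-s|\le RN$. Let $K\subseteq\mathbb R^{m+1}$ be a closed convex set on which*
$$y\ge N(x)-\gamma\quad\text{and}\quad y\ge w(x)-\gamma',$$
*where $w$ is linear, $|w|\le LN$, $L\ge1$, $\gamma'\ge0$, and $0\le\gamma\le1/(104LR)$. Then $y\ge N(x)/4-\gamma'$ on $\mathcal S(K)$.*

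*Proof* Fix $\bar x$, and choose a linear $v$ with $|v|\le N/2$ and $v(\bar x)=N(\bar x)/2$. Let $\sigma:=1/(8R)\ge\gamma$, and choose an integral linear $s$ with $|(w-v)/\sigma-s|\le RN$. Then $|s|\le13LRN$, and $w':=w-\sigma s$ satisfies $|w'-v|\le N/8$.

The inequality $y\ge w'(x)+\gamma s(x)-\gamma'$ is a split cut. Where $s\ge0$ it follows from $y\ge w(x)-\gamma'$, and where $s\le-1$ it follows from $y\ge N(x)-\gamma$. Since $|w'+\gamma s-v|\le N/4$, its right-hand side at $\bar x$ is at least $N(\bar x)/4-\gamma'$. □

Let $f$ be admissible and $0<\eta\le1/2$. An *$\eta$-flag* for $(f,\Lambda)$ is a chain of affine subspaces
$$\mathbb R^m=H_0\supsetneq H_1\supsetneq\dots\supsetneq H_j,\qquad H_{i+1}=\{x\in H_i:\xi_i(x)=0\},$$
with $j\ge0$ and integral functions $\xi_i$, together with numbers $\lambda_0,\dots,\lambda_{j-1}$. Writing $U_i:=\{x\in H_i:f(x)\le\lambda_i\}$, we require:

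- (F1) for $i<j$, the set $U_i$ contains an $\eta$-deep lattice point $z_i$;
- (F2) for $i<j$, all lattice points of $U_i^\eta$ lie in $H_{i+1}$;
- (F3) for $i<j$, we have $|\xi_i|\le1/\eta$ on $U_i$;
- (F4) the minimum of $f$ over $H_j$ is attained at a lattice point.

An $\eta$-flag is also an $\eta'$-flag for $\eta'\le\eta$. Note that nothing is assumed about the sizes of the $\lambda_i$.

**Theorem 2** *If $f$ is admissible and $(f,\Lambda)$ has an $\eta$-flag, then $y\ge\min_\Lambda f$ is valid for $\mathcal S^k(\operatorname{epi}f)$ with $k=O(m^6\log(1/\eta))$.*

*Proof* We may assume $\lambda_0\ge\lambda_1\ge\cdots$. Indeed, if $\lambda_{i+1}>\lambda_i$, then replacing $(\lambda_{i+1},z_{i+1})$ by $(\lambda_i,z_i)$ preserves (F1)–(F3). We may also assume that $0\in\Lambda$ and $\min_\Lambda f=f(0)=0$. By (F1), (F2) and induction, $0$ lies in every $U_i$ and every $H_i$.

Let $\mu_i:=\min_{H_i}f\le0$. By (F4), $\mu_j=0$. For $i<j$, let $x$ minimize $f$ on $H_i$. Since $z_i+\eta(z_i-x)\in U_i$, convexity gives $0\le(1+\eta)f(z_i)\le\lambda_i+\eta\mu_i$. Hence
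$$\mu_i\ge-\lambda_i/\eta. \tag{1}$$
If $\lambda_i=0$, we can therefore end the flag at $H_i$. So we assume that all $\lambda_i$ are positive. We also assume $j\ge1$, since otherwise $f\ge0$.

For $i<j$, let $\|\cdot\|_i$ be the norm whose unit ball is the convex hull of the sets $\pm U_l/\lambda_l$, $l\le i$. These norms decrease with $i$. Let $d_i(x)$ be the distance from $x$ to $H_i$ in the norm $\|\cdot\|_{j-1}$. Every norm $\|\cdot\|_l$ with $l\ge i-1$ gives the same distance, because $U_l\subseteq H_i$ for $l\ge i$. In particular,
$$0=d_0\le d_1\le\dots\le d_j\quad\text{and}\quad d_{i+1}\le\|\cdot\|_i.$$
Set $L_0:=2(3/\eta)^m$ and $M:=3L_0/\eta^2$.

**Claim 1** *Let $a\le f$ be affine on $\mathbb R^m$. If $a(z_i)\ge-b\lambda_i$ for some $i<j$ and $b\ge1$, then $a$ is $bL_0$-Lipschitz with respect to $\|\cdot\|_i$.*

*Proof of Claim* For $x\in U_i$ we have $a(z_i+\eta(z_i-x))\le\lambda_i$, so $a(x)\ge-3b\lambda_i/\eta$. If $i>0$, put $\kappa:=\lambda_i/\lambda_{i-1}\le1$. Then $\kappa z_{i-1}\in U_i$, and $a(0)\le0$ gives
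$$a(z_{i-1})\ge a(\kappa z_{i-1})/\kappa\ge-3b\lambda_{i-1}/\eta.$$
Repeating this argument, we obtain $|a|\le b(3/\eta)^m\lambda_l$ on $U_l$ for all $l\le i$. Thus $|a-a(0)|\le bL_0\lambda_l$ on each of these sets. ◊

**Claim 2** *The following hold for every $i<j$.*

(i) *There is a linear $w$ with $|w|\le Md_{i+1}$ and $\mu_{i+1}+w\le f$.*

(ii) *$\|x\|_i\le f(x)+M(\lambda_i+d_i(x))$ for all $x$.*

(iii) *There is a linear $\zeta_i$ that agrees with $\xi_i$ on $H_i$ and satisfies $|\zeta_i|\le(M/\lambda_i)d_{i+1}$.*

(iv) *$f(x)\ge d_{i+1}(z)/M-M\|x-z\|_i$ for all $x\in\mathbb R^m$ and $z\in\Lambda\cap H_i$.*

*Proof of Claim* By the Hahn–Banach theorem, an affine minorant of $f$ on a subspace extends to an affine minorant on $\mathbb R^m$.

(i) Extend the constant $\mu_{i+1}$ from $H_{i+1}$. Its value at $z_i$ is at least $-\lambda_i/\eta$ by (1), so Claim 1 applies.

(ii), (iii) Let $a$ be linear with $|a|\le\lambda_i$ on $U_i$. Then $a+\mu_i-\lambda_i\le f$ on $H_i$. This is clear on $U_i$. Any other point of $H_i$ has the form $rx$ with $r>1$ and $f(x)=\lambda_i$, and there $f(rx)\ge r\lambda_i\ge a(rx)$. Extending this minorant, we get a linear $\hat a$ with $\hat a=a$ on $H_i$ and $\hat a+\mu_i-\lambda_i\le f$ everywhere. By (1) and Claim 1, $\hat a$ is $(2L_0/\eta)$-Lipschitz.

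For (iii), take $a=\eta\lambda_i\xi_i$ and $\zeta_i=\hat a/(\eta\lambda_i)$. For (ii), take $a$ with $|a|\le\|\cdot\|_i$ and $a(x)=\|x\|_i$, and use $|a-\hat a|\le(1+2L_0/\eta)d_i$.

(iv) If $z\in H_j$, then (i) for the index $j-1$ gives $f(x)\ge-Md_j(x)\ge-M\|x-z\|_i$, as required. Otherwise $z\in H_l\setminus H_{l+1}$ for some $l\ge i$. Write $U=U_l$ and $\lambda=\lambda_l$, and let $\rho$ be minimal with $z\in U^\rho$. By (F2), $\rho>\eta$.

A hyperplane supporting $U^\rho$ at $z$ gives a linear function $p$ on $H_l$ with
$$\max_{U-U}p=1,\qquad \beta:=\max_Up\in(0,1],\qquad p(z)=\beta+\rho.$$
At a maximizer of $p$ over $U$, some positive multiple $\sigma p$ is a subgradient of $f|_{H_l}$ [16, Corollary 23.7.1]. Thus $\lambda+\sigma(p-\beta)\le f$ on $H_l$, and evaluation at $0$ gives $\sigma\ge\lambda$. Put $\sigma':=\min\{\sigma,2\lambda/\eta^2\}$ and
$$a:=\frac{\sigma'}{\sigma}\bigl(\lambda+\sigma(p-\beta)\bigr)+\Bigl(1-\frac{\sigma'}\sigma\Bigr)\mu_l .$$
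This is a minorant of $f$ on $H_l$. By (1), $a\ge-3\lambda/\eta^2$ on $U$, and $a(z)\ge\lambda\rho$ for either value of $\sigma'$. Since $\|z\|_l\le(1+2\rho)\lambda\le2\rho\lambda/\eta$, we get $a(z)\ge\|z\|_l/M\ge d_{i+1}(z)/M$. By Claim 1, $a$ extends to a minorant that is $M$-Lipschitz for $\|\cdot\|_l$, hence for $\|\cdot\|_i$. ◊

We record two consequences of (iii). First, a lattice point outside $H_i$ lies in $H_l\setminus H_{l+1}$ for some $l<i$, and there $|\zeta_l|\ge1$. Therefore
$$d_i(z)\ge\lambda_{i-1}/M\qquad\text{for }z\in\Lambda\setminus H_i. \tag{2}$$
Second, $\zeta_0,\dots,\zeta_i$ form a basis of the linear functions vanishing on $H_{i+1}$, and $\xi_l-\zeta_l$ is a combination of $\zeta_0,\dots,\zeta_{l-1}$. Given such a linear function $a$, round its coefficients in decreasing order of the index. This gives an integer combination $s$ of the $\xi_l$ with $a-s=\sum_{l\le i}\theta_l\zeta_l$ and $|\theta_l|\le1/2$. Hence
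$$|a-s|\le(mM/\lambda_i)\,d_{i+1}. \tag{3}$$

**Claim 3** *Let $\alpha_i:=(40M^2)^i$. For $0\le i\le j$, after $O(im^5\log(1/\eta))$ rounds we have*
$$y\ge d_i(x)/\alpha_i-\gamma_i,$$
*where $0\le\gamma_i\le-\mu_i$, and $\gamma_i\le\lambda_{i-1}/(4M\alpha_i)$ if $i\ge1$.*

*Proof of Claim* For $i=0$ take $\gamma_0=-\mu_0$. Assume the claim for some $i<j$. The current closure then lies in the epigraph of $\hat f:=\max\{f,\,d_i/\alpha_i-\gamma_i\}$. Put
$$B:=10M^2\alpha_i,\qquad\varepsilon:=1/(208\,mM^2B^2).$$
Fix a linear $v$ with $|v|\le d_{i+1}/B$. We will derive $y\ge v(x)-2\varepsilon\lambda_i$. Let
$$Z:=\{x:\hat f(x)\le v(x)-\varepsilon\lambda_i\},$$
which we may assume to be nonempty.

We first bound $Z$. For $x\in Z$ we have $\hat f(x)\le\|x\|_i/B$, so Claim 2(ii) gives
$$\|x\|_i\le M\lambda_i+M\alpha_i\gamma_i+(1+M\alpha_i)\|x\|_i/B.$$
As $\gamma_i\le M\lambda_i$ by (1), it follows that
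$$\|x\|_i\le B\lambda_i/2\quad\text{and}\quad f(x)\le v(x)\le\lambda_i\qquad\text{for }x\in Z. \tag{4}$$

Next, suppose that $x\in Z$, $z\in\Lambda$ and $\|x-z\|_i<\varepsilon\lambda_i/(2M)$. If $z\in H_i$, then Claim 2(iv) gives
$$f(x)\ge v(x)-2M\|x-z\|_i>v(x)-\varepsilon\lambda_i,$$
a contradiction. If $z\notin H_i$, then $d_i(x)\ge\lambda_{i-1}/(2M)$ by (2), so $\hat f(x)\ge d_i(x)/(2\alpha_i)$. On the other hand, Claim 2(ii) and (4) give $\|x\|_i\le5M^2d_i(x)$, so $v(x)\le d_i(x)/(2\alpha_i)$. This again contradicts $x\in Z$.

Together with (4), this shows that $Z^{\eta'}\cap\Lambda=\emptyset$ for $\eta':=\varepsilon/(4MB)$. Apply Lemma 2 to $\operatorname{epi}\hat f$ and
$$g(x,y):=(v(x)-\varepsilon\lambda_i-y)/(2M\lambda_i),$$
which is at most $1$ there by (4). We obtain $y\ge v(x)-2\varepsilon\lambda_i$ after
$$O(m^3\log(MB/\varepsilon))=O(m^5\log(1/\eta))$$
further rounds. This number does not depend on $v$, so after these rounds $y\ge d_{i+1}(x)/B-2\varepsilon\lambda_i$.

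Now apply Lemma 3 with $N=d_{i+1}/B$, $\gamma=2\varepsilon\lambda_i$ and $\gamma'=-\mu_{i+1}$. By Claim 2(i) and (3), we may take $L=MB$ and $R=mMB/\lambda_i$. One more round gives $y\ge d_{i+1}(x)/(4B)+\mu_{i+1}$. Since $4B=\alpha_{i+1}$, the claim holds with $\gamma_{i+1}:=\min\{-\mu_{i+1},2\varepsilon\lambda_i\}$. ◊

Since $\mu_j=0$, Claim 3 with $i=j\le m$ gives $y\ge0$. □

## 3 Convergence under random perturbation

We use Mahler's transference theorem in the following weak form [12]. Let $D\subseteq\mathbb R^d$ be a symmetric convex body such that the interior of $\alpha D$ contains no nonzero vector of a given lattice. Then the dual lattice has a basis whose members are at most $d^{3d}/\alpha$ on $D$.

The *$\eta$-shell* of $U$ is the set of points of $U^\eta$ that are not $\eta$-deep in $U$.

**Observation 4** *The centroid of a nonempty compact convex set $U\subseteq\mathbb R^d$ is $1/(d+1)$-deep. If $\eta\le1/(d(d+1))$, the $\eta$-shell has volume $O(d^2\eta)\operatorname{vol}U$.*

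*Proof* With the centroid at $0$ we have $-U\subseteq dU$, so $U-U\subseteq(d+1)U$. Hence the shell lies between $(1-(d+1)\eta)U$ and $(1+(d+1)\eta)U$. □

The next lemma provides one step of a flag. Its point is that the hyperplane comes from a short list that does not depend on the translation.

**Lemma 5** *For every $d\ge0$ there is $e_d\ge1$ with the following property. Let $0<\delta\le1/2$ and $\eta:=\delta^{e_d}$. Let $f$ be admissible on $\mathbb R^d$, write $U(\lambda):=\{x:f(x)\le\lambda\}$, and let $\lambda_0\ge\min f$.*

*Then there is a list of at most $1/\eta$ pairs $(\xi,I)$, with $\xi\in\mathbb Z^d$ primitive and $I$ an interval of length at most $1/\eta$, such that for $\Lambda=t+\mathbb Z^d$ with $t$ uniform in $[0,1]^d$, one of the following holds with probability at least $1-\delta$.*

(A) *$U(\lambda_0)$ contains an $\eta$-deep lattice point.*

(B) *For some $\lambda\ge\lambda_0$ and some listed pair, $U(\lambda)$ contains an $\eta$-deep lattice point, $\xi x$ is constant on $\Lambda\cap U(\lambda)^\eta$, and $\xi x\in I$ on $U(\lambda)$.*

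*Proof* We use induction on $d$. For $d=0$, (A) always holds. Let $d\ge1$, and put $\bar\eta:=(\delta/2)^{e_{d-1}}$ and $W:=4/\bar\eta$. Let $\lambda^*\ge\lambda_0$ be minimal such that $U(\lambda^*)$ contains a segment $[p,p+Wv]$ with $v\in\mathbb Z^d$ primitive. It exists by compactness.

*Levels above $\lambda^*$.* Let $\pi$ be a linear map with kernel $\mathbb Rv$ and $\pi\mathbb Z^d=\mathbb Z^{d-1}$. The sets $\pi U(\lambda)$ are the sublevel sets of an admissible function. We apply the induction hypothesis to this function, with initial level $\lambda^*$ and failure probability $\delta/2$.

Deep lattice points can be lifted. Let $U=U(\lambda)$ with $\lambda\ge\lambda^*$, let $q$ be its centroid, and let $\bar z\in\pi\Lambda$ be $\bar\eta$-deep in $\pi U$. Choose $u\in U$ with $\pi u=\bar z+\bar\eta(\bar z-\pi(p+q)/2)$, and put $\kappa:=\bar\eta/(1+\bar\eta)$. The points
$$(1-\kappa)u+\tfrac\kappa2(p+sv)+\tfrac\kappa2q,\qquad0\le s\le W,$$
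project to $\bar z$ and are $\bar\eta/(4(d+1))$-deep in $U$. One of them is a lattice point, since $\kappa W/2\ge1$.

We will choose $\eta\le\bar\eta/(4(d+1))$. Then (B) for the projection implies (B) for $f$, with the listed vectors pulled back by $\pi$. Similarly, (A) for the projection gives an $\eta$-deep lattice point in $U(\lambda^*)$. This finishes the proof if $\lambda^*=\lambda_0$. Otherwise it suffices to show that, outside an event of probability $\delta/2$, a lattice point in $U(\lambda^*)$ implies (A) or (B).

*Levels below $\lambda^*$.* By minimality of $\lambda^*>\lambda_0$, the interior of $U(\lambda^*)-U(\lambda^*)$ contains no nonzero vector of $W\mathbb Z^d$. After a unimodular change of coordinates, $U(\lambda^*)$ therefore lies in a cube of side $B:=d^{3d}W$. For $0<\theta\le1$ and $h\in\mathbb Z^d$ with $0<\|h\|_\infty\le B$, let
$$X_h:=\{x\in U(\lambda^*):f(x)\le f(x+h)<f(x-\theta h)\}.$$

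This set cannot contain both $x$ and $x'=x+sh$ with $s\ge\theta$. Indeed, convexity would give $f(x)\le f(x+h)\le f(x'+h)$. As $x'-\theta h$ lies between $x$ and $x'+h$, we would get $f(x'-\theta h)\le f(x'+h)$, a contradiction. By Fubini's theorem, $\operatorname{vol}X_h=O_d(\theta B^d)$. Choose $\theta$ so that the union of the sets $X_h$ has volume at most $\delta/4$.

The volume of $U(\lambda)$ is continuous for $\lambda\ge\min f$. Choose levels $\lambda_0<\lambda_1<\dots<\lambda_r=\lambda^*$, with $r=O_d((B/\theta)^d)$, such that consecutive volumes differ by less than $\theta^d/d!$. By Observation 4, choose $\eta$ so that the $\eta$-shells of the sets $U(\lambda_s)$ have total volume at most $\delta/4$. The probability that $\Lambda$ meets a set is at most its volume. So with probability at least $1-\delta/2$, the lattice avoids all these shells and all $X_h$.

Assume this, and let $s$ be the first index for which $U(\lambda_s)$ meets $\Lambda$. All lattice points of $U(\lambda_s)^\eta$ are then $\eta$-deep in $U(\lambda_s)$. If $s=0$, we have (A).

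If $s\ge1$, we show that these points lie in a hyperplane. Otherwise, let $z$ minimize $f$ on $\Lambda$, and choose linearly independent $h_1,\dots,h_d\in\mathbb Z^d$ with $z+h_l\in U(\lambda_s)$. Since $z\notin X_{h_l}$, we have $z-\theta h_l\in U(\lambda_s)$. Hence $U(\lambda_s)$ contains $z+\operatorname{conv}\{\pm\theta h_l\}$, whose volume is at least $(2\theta)^d/d!$. At least half of this set lies outside $U(\lambda_{s-1})$, because its center does. This contradicts the choice of the levels.

By Cramer's rule, the hyperplane can be chosen with a primitive normal $\xi$ satisfying $\|\xi\|_\infty\le d!B^d$. We add all such $\xi$ to the list, with $I=\{\xi x:x\in U(\lambda^*)\}$, and obtain (B).

Finally, $B$, $1/\theta$, $r$, the size of the list and the lengths of the intervals can all be bounded by powers of $1/\delta$ whose exponents depend only on $d$. Hence a suitable $e_d$ exists. □

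**Lemma 6** *For every $d$ there is $E_d$ with the following property. If $f$ is admissible on $\mathbb R^d$, $0<\delta\le1/2$, and $t$ is uniform in $[0,1]^d$, then $(f,t+\mathbb Z^d)$ has a $\delta^{E_d}$-flag with probability at least $1-\delta$.*

*Proof* The event in question is a projection of a Borel set, so it is Lebesgue measurable. The case $d=0$ is trivial. For $d\ge1$, apply Lemma 5 with $\lambda_0=\min f$ and failure probability $\delta/2$, and let $\eta$ be the resulting parameter. Alternative (A) gives a flag with $j=0$. Alternative (B) gives (F1)–(F3) for $i=0$, with $H_1=\{x:\xi x=s\}$ for a listed pair $(\xi,I)$ and some $s\in I\cap(\xi t+\mathbb Z)$.

Fix a listed pair and condition on $\xi t$ modulo $1$. This determines at most $2/\eta$ candidates for $H_1$. On each of them, the lattice points form a uniformly random translate of a lattice of rank $d-1$. Apply the induction hypothesis to the restriction of $f$, with failure probability $\delta\eta^2/4$. By the union bound, all candidates of all pairs carry flags with probability at least $1-\delta/2$. Integral functions on $H_1$ extend to integral functions on $\mathbb R^d$, so the flag in $H_1$ can be appended to the first step. □

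If the lattice basis is also random, a single level isolates the optimum, and the parameters are much better. The proof is in Sect. 4.

**Lemma 7** *Let $f$ be admissible on $\mathbb R^m$, $0<\tau\le1/(4m)$ and $0<\delta\le1/2$. Let the entries of $T-\mathrm{Id}$ and $t$ be independent and uniform in $[-\tau,\tau]$. With probability at least $1-\delta$, the pair $(f,t+T\mathbb Z^m)$ has an $\eta$-flag with $\log(1/\eta)=O(m^2\log(1/(\tau\delta)))$.*

We can now prove the main result. Write $K_t:=\{(x,y):(x+t,y)\in K\}$.

**Theorem 3** *For every $m$ there is a constant $C_m$ with the following property. Let $K\subseteq\mathbb R^{m+n}$ and a linear objective $c$ be given. Assume that $K$ is compact and convex, or that $K$ is a rational polyhedron and $c$ is rational and bounded below on $K$. Let $t$ be uniform in $[0,1]^m$ and $0<\delta\le1/2$. Then, with probability at least $1-\delta$,*
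$$\operatorname{rank}(K_t,c)\le C_m\log(1/\delta).$$
*In particular, the rank is finite for almost every $t$.*

*Proof* We may assume $K\ne\emptyset$. We keep $K$ fixed and use the lattice $\Lambda=t+\mathbb Z^m$. Let $\omega$ be the optimal value over the points of $K$ with $x\in\Lambda$.

We first remove unbounded directions. The nonempty sets $\operatorname{proj}_x\{z\in K:c(z)\le\lambda\}$ have a common recession cone $\Gamma$, which is rational, and is $\{0\}$ if $K$ is compact. Let $\pi$ be a linear map whose kernel is the span of $\Gamma$ and with $\pi\mathbb Z^m=\mathbb Z^d$. Define
$$f(u):=\min\{c(x,y):(x,y)\in K,\ \pi x=u\}\in\mathbb R\cup\{+\infty\}.$$
This function is convex and has compact sublevel sets. If $\pi x\in\pi\Lambda$, then $x+\Gamma$ is a full-dimensional cone in the fiber of $\pi$ through $x$, so it contains a point of $\Lambda$. Hence $\min_{\pi\Lambda}f=\omega$.

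For $N=1,2,\dots$, let $f_N(u):=\min_{u'}\{f(u')+N\|u-u'\|_2\}$. These functions are admissible and increase to $f$. At an interior point of the domain of $f$ they equal $f$ for large $N$, since $f$ has a subgradient there.

Almost surely, $\pi\Lambda$ avoids the boundary of this domain. Assume this and $\omega<\infty$. Only finitely many points of $\pi\Lambda$ satisfy $f_1\le\omega$, and therefore $\min_{\pi\Lambda}f_N=\omega$ for all large $N$.

By Lemma 6 and Theorem 2 there is $k=O_m(\log(1/\delta))$ such that, for each $N$, with probability at least $1-\delta/2$,
$$y\ge\min\nolimits_{\pi\Lambda}f_N\quad\text{is valid for }\mathcal S^k(\operatorname{epi}f_N). \tag{5}$$
By Fatou's lemma, with probability at least $1-\delta/2$, (5) holds for infinitely many $N$. Apply Observation 1 to the map $z\mapsto(\pi x,c(z))$. On this event, if $\omega<\infty$, we obtain $c\ge\omega$ on $\mathcal S^k(K)$.

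For infeasible translates, repeat the construction with the zero objective. Then $f_1$ is the distance to a compact set that misses $\pi\Lambda$, so the right-hand side of (5) is positive. Whenever (5) holds for $N=1$, Observation 1 gives $\mathcal S^k(K)=\emptyset$. This adds at most $\delta/2$ to the failure probability. □

Theorem 3 also applies to small translations. If $t$ is uniform in a cube of side $\tau\le1$, it suffices to replace $\delta$ by $\delta\tau^m$.

**Theorem 4** *Let $K\subseteq\mathbb R^{m+n}$ be compact and convex, let $c$ be linear, and let $\tau,\delta,T,t$ be as in Lemma 7. Put $K':=\{(x,y):(Tx+t,y)\in K\}$ and $c'(x,y):=c(Tx,y)$. With probability at least $1-\delta$,*
$$\operatorname{rank}(K',c')=O\bigl(m^8\log(1/(\tau\delta))\bigr).$$

*Proof* Follow the previous proof with $\Lambda=t+T\mathbb Z^m$ and $\pi$ the identity, using Lemma 7 in place of Lemma 6. □

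We do not know whether $C_m$ in Theorem 3 can be taken polynomial in $m$. The following two examples show that two other features of that theorem cannot be improved. Both rest on the argument of [8].

**Observation 8** *Let $\Delta\subseteq\mathbb R^d$ be a $d$-simplex with integral vertices and centroid $q$. Assume that no nonconstant integral function maps $\Delta$ into $[0,1]$. If a closed convex set $K$ contains $\Delta\times\{0\}$ and $(q,h)$ with $h>0$, then $(q,h/(d+2)^k)\in\mathcal S^k(K)$.*

*Proof* It suffices to treat $k=1$ and a disjunction with $0<s(q)<1$. Some vertex $v$ has $s(v)\ge2$ or $s(v)\le-1$. Hence $((q+v)/2,h/2)\in K$ satisfies the disjunction. Combining this point, with weight $2/(d+2)$, and the other $d$ vertices, with weight $1/(d+2)$ each, gives $(q,h/(d+2))$. □

First, *the factor $\log(1/\delta)$ is necessary*. Maximize $y$ over
$$P=\{(x,y):y\le x_1,\ y\le x_2,\ y\le2-x_1-x_2\},$$
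and let $t\in[0,\varepsilon]^2$ with $\varepsilon=4^{-k}/5$. The points of $P_t$ with integral $x$ satisfy $y\le\varepsilon$. On the other hand, $P_t\supseteq P-(0,0,2\varepsilon)$. By Observation 8 with $\Delta=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$, the set $\mathcal S^k(P_t)$ has a point with $y=\frac23 4^{-k}-2\varepsilon>\varepsilon$. So the rank exceeds $k$ with probability at least $16^{-k}/25$.

Second, *the theorems cannot hold for all objectives simultaneously*. The tetrahedron
$$\Delta=\operatorname{conv}\{(1,0,0),(0,1,0),(-1,-1,0),(1,2,3)\}$$
appears in the classification of Blanco and Santos [6]. Its only integral points are its vertices and the origin. An integral function mapping $\Delta$ into $[0,1]$ is constant on the base triangle, whose centroid is the origin. It is then constant everywhere, because the apex has $x_3=3$.

Let $\Delta'$ be a slightly larger tetrahedron with $\Delta$ in its interior and no further integral points, and let
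$$P=\{(x,y):x\in\Delta',\ -1\le y,\ y\le x_3,\ y\le3-x_3\}.$$
Let $P'$ arise from any sufficiently small perturbation of the coefficients. The highest points of $P'$ above the four integral points with $x_3=0$ lie on a single facet. Hence the highest points above all five integral points lie on a hyperplane $y=\ell(x)$, with $\ell$ close to $0$. The inequality $y\le\ell(x)$ is valid for $P'_I$ and is violated by $P'$ above the centroid of $\Delta$. By Observation 8, applied with the coordinate $y-\ell(x)$, it is valid for no $\mathcal S^k(P')$. Thus disjunctions beyond splits, such as those of [11], remain necessary to obtain the whole hull, even for generic data.

## 4 Proofs of technical lemmas

*Proof of Lemma 2* We use two known results.

The first is the existence of self-concordant barriers [14, Chapter 2]. Every nonempty bounded open convex set $\Omega\subseteq\mathbb R^m$ carries a smooth function $F$ with positive definite Hessian, and a parameter $1\le\nu=O(m)$, with the following properties. Write $\|h\|_x^2:=h^\top\nabla^2F(x)h$. If $x\in\Omega$ and $\|h\|_x=r<1$, then $x+h\in\Omega$ and
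$$|\nabla F(x)h|\le\sqrt\nu\,r,\qquad F(x+h)\ge F(x)+\nabla F(x)h+r-\ln(1+r). \tag{6}$$

The second follows from Banaszczyk's transference theorem [2]; see [5, Lemma 2]. If $x$ has distance at least $1$ from $\Lambda$ in a Euclidean norm, then there is a split disjunction whose two half-spaces have distance at least $1/(6m)$ from $x$.

Let $\Omega$ be a bounded open convex neighborhood of $Z^\eta$ without lattice points, and put $\Phi:=\exp(-F/(8\nu))$. By the first inequality in (6), $\Phi$ is concave. For $x,x'\in Z$ we have $x'+\eta(x'-x)\in\Omega$, so concavity and positivity give $\Phi(x')\ge(\eta/2)\Phi(x)$. Adding a constant to $F$, we may assume $1\le\Phi\le2/\eta$ on $Z$.

Put $r:=1/(6m)$ and $\rho:=r^2/(50\nu)$. Let $\|h\|_x=r$ and $u:=(\nabla F(x)h+r^2/3)/(8\nu)$. By (6), $u^2\le r^2/(50\nu)$ and
$$\Phi(x+h)\le\Phi(x)e^{-u}\le\Phi(x)(1-u+u^2)\le(1-\rho)\Phi(x)+\nabla\Phi(x)h. \tag{7}$$

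We show by induction that $g(x,y)\le(1-\rho)^k\Phi(x)$ for all $(x,y)\in\mathcal S^k(K)$ with $x\in\Omega$. This implies the lemma, and it holds for $k=0$.

Let $\theta:=(1-\rho)^k$, and suppose that $\bar z=(\bar x,\bar y)\in\mathcal S^{k+1}(K)$ violates the statement for $k+1$. Then $\bar z$ violates the linear inequality
$$g(x,y)\le\theta\bigl((1-\rho)\Phi(\bar x)+\nabla\Phi(\bar x)(x-\bar x)\bigr). \tag{8}$$
The point $\bar x$ has distance at least $1$ from $\Lambda$ in the norm $\|\cdot\|_{\bar x}$, so there is a split disjunction whose half-spaces are at distance at least $r$ from it. Since (8) is not a split cut for $\mathcal S^k(K)$, some point of $\mathcal S^k(K)$ in one of these half-spaces violates (8). The segment from $\bar z$ to this point contains a point $(x,y)\in\mathcal S^k(K)$ that violates (8) and has $\|x-\bar x\|_{\bar x}=r$. By (7), $g(x,y)>\theta\Phi(x)$, contrary to the induction hypothesis. □

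*Proof of Lemma 7* In this proof $|\cdot|$ denotes the maximum norm. We have $\frac34|v|\le|Tv|\le\frac54|v|$ for all $v$, and so $(3/4)^m\le\det T\le(5/4)^m$. Given $T$, the law of $t$ modulo $T\mathbb Z^m$ has density at most $\tau^{-m}$ with respect to the uniform law. We may therefore assume that $t$ is uniform modulo $T\mathbb Z^m$, provided that we achieve failure probability $\delta':=\delta\tau^m$.

For nonzero $v\in\mathbb Z^m$, the vector $Tv$ has density at most $(2\tau|v|)^{-m}$. At a given point $x$, only vectors with $\frac45|x|\le|v|\le\frac43|x|$ contribute, and there are at most $(4|x|)^m$ of them. So the densities sum to at most $\rho:=(3/\tau)^m$. For measurable $X\subseteq\mathbb R^m$, taking expectations gives
$$\Pr[Tv\in X\text{ for some }v\in\mathbb Z^m\setminus\{0\}]\le\rho\operatorname{vol}X, \tag{9}$$
$$\Pr[\Lambda\cap X\ne\emptyset]\le2^m\operatorname{vol}X,\qquad\Pr[\#(\Lambda\cap X)\ge2]\le2^m\rho(\operatorname{vol}X)^2. \tag{10}$$

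Put $Q:=4\rho/\delta'$ and $V:=Q^{2m}$. Let $U^*$ be a sublevel set of $f$ of volume $V$. If the set of minimizers of $f$ already has volume at least $V$, take instead a convex body of volume $V$ inside it. Let $D:=U^*-U^*$, and define $\alpha$ by $\operatorname{vol}(\alpha D)=1/Q$. By Observation 4, $Q^{-3}/(m+1)\le\alpha\le Q^{-2}$.

By (9), with probability at least $1-\delta'/4$ the body $\alpha D$ contains no nonzero vector of $T\mathbb Z^m$. This has two consequences.

First, by Minkowski's second theorem [12], the last successive minimum of $D$ is at most $3^mQ\alpha\le2/(m(m+1))$. Hence $D/(m+1)$ contains a translate of a parallelepiped spanned by $m$ independent vectors of $T\mathbb Z^m$. By Observation 4, $U^*$ meets $\Lambda$. If $U^*$ consists of minimizers, this gives a flag with $j=0$, so we assume that it does not.

Second, by transference, there are integral functions $\xi_0,\dots,\xi_{m-1}$ with independent linear parts, each varying by at most $Q^{O(1)}$ on $U^*$.

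Choose nested sublevel sets $Y_0\subset\dots\subset Y_r=U^*$, where $Y_0$ is the set of minimizers, each layer $Y_s\setminus Y_{s-1}$ has volume at most $1/(2^mQV)$, and $r=Q^{O(m)}$. By (10), some layer contains two lattice points with probability at most $\delta'/4$. By (10) and Observation 4, for a suitable $\eta=Q^{-O(m)}$ the lattice meets an $\eta$-shell of some $Y_s$ with probability at most $\delta'/4$.

Exclude these two events, and let $Y_s$ be the first set that meets $\Lambda$. If $s=0$, there is a flag with $j=0$. Otherwise $Y_s^\eta$ contains exactly one lattice point $z$, and $z$ is $\eta$-deep in $Y_s$. Subtract integers from the $\xi_i$ so that they vanish at $z$, and let every $\lambda_i$ be the level defining $Y_s$. This is an $\eta$-flag ending in $H_m=\{z\}$, and $\log(1/\eta)=O(m\log Q)=O(m^2\log(1/(\tau\delta)))$. □
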